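\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{An elementary convergence proof for the over-relaxed variable metric forward-backward splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Cui, Tang and Zhu gave two weak convergence theorems for the variable metric forward-backward splitting algorithm with errors and over-relaxation. We derive both from a single inequality, which follows in a few lines from monotonicity, cocoercivity and the Cauchy--Schwarz inequality. The proof needs no calculus of averaged operators, no demiclosedness principle, no sum theorem and no general theory of quasi-Fej\'er sequences. It also needs fewer hypotheses. In particular, the three bounded variation conditions of the second theorem are removed, and its divergence condition is weakened to $\sum_k\lambda_k=+\infty$.

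\section{Introduction}

Throughout, $H$ is a real Hilbert space, $A:H\to 2^H$ is maximal monotone, and $B:H\to H$ is $\beta$-cocoercive with $\beta>0$. We consider the problem
\begin{equation}\label{problem}
\text{find } x\in H \quad\text{with}\quad 0\in Ax+Bx,
\end{equation}
whose solution set $\Omega$ is assumed to be nonempty. Given $x_0\in H$, positive definite operators $U_k$, step sizes $\gamma_k>0$, relaxation parameters $\lambda_k>0$ and errors $a_k,b_k\in H$, the variable metric forward-backward splitting algorithm computes
\begin{equation}\label{alg}
\left\{
\begin{aligned}
y_k&=x_k-\gamma_kU_k(Bx_k+b_k),\\
x_{k+1}&=x_k+\lambda_k\bigl(J_{\gamma_kU_kA}(y_k)+a_k-x_k\bigr).
\end{aligned}
\right.
\end{equation}
The known results are conveniently stated in terms of the normalized step size
\[
\theta_k=\frac{\gamma_k\|U_k\|}{2\beta}.
\]

Combettes and V\~u \cite{CV14} proved the weak convergence of \eqref{alg} for $\lambda_k\le1$, using their theory of variable metric quasi-Fej\'er sequences \cite{CV13}. For $U_k=I$, Combettes and Yamada \cite{CY} admitted $\lambda_k>1$ by means of the Ogura--Yamada theorem \cite{OY} on compositions of averaged operators. Glaudin \cite[Proposition 5]{Gl} combined these two theories under the restriction $\sup_k\theta_k<1$.

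The main theorem of Cui, Tang and Zhu \cite[Theorem 3.1]{CTZ} rests on the same two theories. It gives weak convergence when
\[
\inf_k\gamma_k>0,\qquad \theta_k<1,\qquad 0<\underline\lambda\le\lambda_k\le2-\theta_k-\tau\quad(\tau>0).
\]
Their second theorem \cite[Theorem 3.2]{CTZ} replaces the uniform bounds on $\lambda_k$ by the condition $\sum_k\lambda_k(2-\theta_k-\lambda_k)=+\infty$. In exchange it requires $(\sup_k\gamma_k)(\sup_k\|U_k\|)<2\beta$ and
\begin{equation}\label{bv}
\sum_k|\gamma_{k+1}-\gamma_k|<+\infty,\quad
\sum_k|\theta_{k+1}-\theta_k|<+\infty,\quad
\sum_k\|U_{k+1}^{-1}x-U_k^{-1}x\|<+\infty\ \ (x\in H).
\end{equation}

Two later works are close to the present one. Giselsson \cite{Gi} avoids averaged operators by a direct separation inequality. His method has no errors and measures distances in a fixed metric, and he identifies cluster points through the maximal monotonicity of $A+B$. Huang, Ryu and Yin \cite[Theorem 1]{HRY} determine the scaled relative graph of the compositions of two averaged operators by an envelope computation and a topological argument. For averagedness constants $1/2$ and $\theta$, it is bounded by the polar curve $\rho=(1-\theta)\cos\varphi+\theta$.

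Our aim is a short and self-contained proof of the full main theorem of \cite{CTZ}. The inequality that describes this curve turns out to be one application of Cauchy--Schwarz, and it is the only descent estimate we need. It contains one more term than the usual averagedness inequality, and that term yields the second theorem of \cite{CTZ} without \eqref{bv}.

Section 2 fixes the notation. Section 3 contains the inequality and the two convergence theorems. Section 4 lists the standard special cases, and Section 5 concludes.

\section{Preliminaries}

\begin{definition}
The operator $A$ is maximal monotone if, for all $x,u\in H$,
\[
u\in Ax\quad\Longleftrightarrow\quad \langle u-v,x-y\rangle\ge0\ \text{ whenever } v\in Ay.
\]
The operator $B$ is $\beta$-cocoercive if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y\in H$. In that case $B$ is $1/\beta$-Lipschitz continuous.
\end{definition}

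For bounded self-adjoint operators, $U\succeq V$ means that $\langle Ux,x\rangle\ge\langle Vx,x\rangle$ for all $x$. For $\alpha>0$, let $\mathcal P_\alpha(H)$ be the set of such operators with $U\succeq\alpha I$. Each $U\in\mathcal P_\alpha(H)$ defines a scalar product $\langle x,y\rangle_{U^{-1}}=\langle U^{-1}x,y\rangle$, and
\begin{equation}\label{equiv}
\|U\|^{-1}\|x\|^2\le\|x\|_{U^{-1}}^2\le\alpha^{-1}\|x\|^2 .
\end{equation}
We recall two textbook facts. First, inversion reverses the order on $\mathcal P_\alpha(H)$, because $\langle U^{-1}x,x\rangle=\max_y\,(2\langle x,y\rangle-\langle Uy,y\rangle)$. Second, if $W_0\succeq W_1\succeq\dots\succeq0$, then $\{W_kh\}$ converges strongly for each $h\in H$, because
\begin{equation}\label{cauchy}
\|W_kh-W_nh\|^2\le\|W_0\|\bigl(\langle W_kh,h\rangle-\langle W_nh,h\rangle\bigr)\qquad(n\ge k).
\end{equation}

For $\gamma>0$, the operator $\gamma UA$ is maximal monotone for $\langle\cdot,\cdot\rangle_{U^{-1}}$, directly from the definition. By Minty's theorem (a maximal monotone operator $M$ satisfies $\operatorname{ran}(I+M)=H$ \cite[Theorem 21.1]{BC}), the resolvent $J_{\gamma UA}=(I+\gamma UA)^{-1}$ is defined on all of $H$. This serves only to give a meaning to \eqref{alg}. The relation $p=J_{\gamma UA}(y)$ means that $\gamma^{-1}U^{-1}(y-p)\in Ap$. If also $p'=J_{\gamma UA}(y')$, the monotonicity of $A$ reads
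\begin{equation}\label{firm}
\|p-p'\|_{U^{-1}}^2\le\langle y-y',p-p'\rangle_{U^{-1}} .
\end{equation}
In particular, $J_{\gamma UA}$ is single-valued and nonexpansive for $\|\cdot\|_{U^{-1}}$.

\section{Variable metric forward-backward splitting algorithm}

We begin with the estimate for one exact step.

\begin{lemma}\label{key}
Let $U\in\mathcal P_\alpha(H)$, let $\gamma,\lambda>0$, and write $\theta=\gamma\|U\|/(2\beta)$ and $|\cdot|=\|\cdot\|_{U^{-1}}$. For $x\in H$ and $z\in\Omega$, put $p=J_{\gamma UA}(x-\gamma UBx)$ and $\delta=|x-z|-|p-z|$. Then
\begin{equation}\label{step}
|x+\lambda(p-x)-z|^2\le|x-z|^2-\lambda(2-\theta-\lambda)|x-p|^2-\lambda\theta\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $(\cdot,\cdot)=\langle\cdot,\cdot\rangle_{U^{-1}}$, $h=x-z$, $q=p-z$ and $v=\frac{2\beta}{\|U\|}U(Bx-Bz)$. By cocoercivity,
\[
|v|^2\le\frac{4\beta^2}{\|U\|}\|Bx-Bz\|^2\le2(v,h),\qquad\text{so}\qquad |h-v|\le|h| .
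\]
Since $-Bz\in Az$, we have $z=J_{\gamma UA}(z-\gamma UBz)$. Hence \eqref{firm} and Cauchy--Schwarz give
\begin{equation}\label{curve}
|q|^2\le(h-\theta v,q)=(1-\theta)(h,q)+\theta(h-v,q)\le(1-\theta)(h,q)+\theta|h||q| .
\end{equation}
As $2(h,q)=|h|^2+|q|^2-|h-q|^2$ and $2|h||q|=|h|^2+|q|^2-\delta^2$, this says that
\[
|q|^2\le|h|^2-(1-\theta)|h-q|^2-\theta\delta^2 .
\]
Insert this bound into the identity $|(1-\lambda)h+\lambda q|^2=(1-\lambda)|h|^2+\lambda|q|^2-\lambda(1-\lambda)|h-q|^2$.
\end{proof}

The following statement contains Theorem 3.1 of \cite{CTZ}.

\begin{theorem}\label{main}
Let $\alpha>0$, let $\{\eta_k\}\subset[0,+\infty)$ be summable, and let $\{U_k\}\subset\mathcal P_\alpha(H)$ satisfy
\[
\mu=\sup_k\|U_k\|<+\infty\qquad\text{and}\qquad(1+\eta_k)U_{k+1}\succeq U_k\quad(k\ge0).
\]
Let $\{x_k\}$ be generated by \eqref{alg}, where $\gamma_k>0$, $0<\lambda_k\le2-\theta_k$ and $\sum_k\lambda_k(\|a_k\|+\|b_k\|)<+\infty$. Then

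\smallskip
\noindent\emph{(i)} $\lim_k\|x_k-z\|_{U_k^{-1}}$ exists for every $z\in\Omega$.

\smallskip
If in addition $\inf_k\lambda_k(2-\theta_k-\lambda_k)>0$, then

\smallskip
\noindent\emph{(ii)} $\|x_k-J_{\gamma_kU_kA}(x_k-\gamma_kU_kBx_k)\|\to0$.

\smallskip
If the conclusion of \emph{(ii)} holds and $\inf_k\gamma_k>0$, then

\smallskip
\noindent\emph{(iii)} $\{x_k\}$ has a weak limit, which lies in $\Omega$;

\noindent\emph{(iv)} $Bx_k\to Bz$ strongly for every $z\in\Omega$.
\end{theorem}

\begin{proof}
The products $c_k=\prod_{j<k}(1+\eta_j)$ increase to a finite limit. Replacing $(U_k,\gamma_k)$ by $(c_kU_k,\gamma_k/c_k)$ changes neither $\gamma_kU_k$, nor $\theta_k$, nor the iterates. Apart from the value of $\mu$, it affects none of the hypotheses or conclusions. We may therefore assume that $U_{k+1}\succeq U_k$. The norms $\|\cdot\|_k=\|\cdot\|_{U_k^{-1}}$ then decrease with $k$, and by \eqref{equiv} they are uniformly equivalent to $\|\cdot\|$.

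Put $p_k=J_{\gamma_kU_kA}(x_k-\gamma_kU_kBx_k)$ and $r_k=x_k-p_k$, and define $e_k$ by
\begin{equation}\label{update}
x_{k+1}=x_k-\lambda_kr_k+e_k .
\end{equation}
The resolvent is nonexpansive, so $\|e_k\|_k\le\lambda_k(\|a_k\|_k+\|\gamma_kU_kb_k\|_k)$. Since $\|\gamma_kU_k\|=2\beta\theta_k<4\beta$, we have $\sum_k\|e_k\|_k<+\infty$.

\smallskip
(i) Fix $z\in\Omega$ and let
\[
d_k=\|x_k-z\|_k,\qquad s_k=\|x_k-\lambda_kr_k-z\|_k,\qquad t_k=d_k+\sum_{j\ge k}\|e_j\|_j .
\]
Lemma \ref{key} gives $s_k\le d_k$, and \eqref{update} gives $d_{k+1}\le\|x_{k+1}-z\|_k\le s_k+\|e_k\|_k$. Thus
\[
t_k-t_{k+1}\ge d_k-s_k\ge0 .
\]
So $\{t_k\}$ converges, hence $\{d_k\}$ converges, and $\{x_k\}$ is bounded.

\smallskip
(ii) Let $\delta_k=d_k-\|p_k-z\|_k$. By Lemma \ref{key} and the last display,
\begin{equation}\label{descent}
\lambda_k(2-\theta_k-\lambda_k)\|r_k\|_k^2+\lambda_k\theta_k\delta_k^2\le d_k^2-s_k^2\le2t_0(t_k-t_{k+1}).
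\end{equation}
The right-hand side tends to $0$, so $r_k\to0$.

\smallskip
(iv) The definition of $p_k$ means that
\begin{equation}\label{incl}
w_k-Bx_k\in Ap_k,\qquad\text{where } w_k=\gamma_k^{-1}U_k^{-1}r_k .
\end{equation}
Hence $\langle Bx_k+v-w_k,\,x_k-y-r_k\rangle\le0$ whenever $v\in Ay$. Now $r_k\to0$ and $\inf_k\gamma_k>0$, so $w_k\to0$. As $\{x_k\}$ and $\{Bx_k\}$ are bounded, we obtain
\begin{equation}\label{limit}
\limsup_k\,\langle Bx_k+v,\,x_k-y\rangle\le0\qquad\text{whenever } v\in Ay .
\end{equation}
For $(y,v)=(z,-Bz)$, the scalar product is at least $\beta\|Bx_k-Bz\|^2$. Therefore $Bx_k\to Bz$.

\smallskip
(iii) The bounded sequence $\{x_k\}$ has a subsequence converging weakly to some $\bar x$. Along it, \eqref{limit} and (iv) give $\langle Bz+v,\bar x-y\rangle\le0$ whenever $v\in Ay$, that is, $-Bz\in A\bar x$. Along the same subsequence, $\beta\|Bx_k-B\bar x\|^2\le\langle Bx_k-B\bar x,x_k-\bar x\rangle\to0$, so $B\bar x=Bz$. Thus $\bar x\in\Omega$.

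Let $\bar x'\in\Omega$ be the weak limit of another subsequence, and put $h=\bar x-\bar x'$. By \eqref{cauchy}, $U_k^{-1}h$ converges strongly to some $g$. By (i), the sequence
\[
\|x_k-\bar x'\|_k^2-\|x_k-\bar x\|_k^2=\langle U_k^{-1}h,\,2x_k-\bar x-\bar x'\rangle
\]
converges. Its limits along the two subsequences are $\langle g,h\rangle$ and $-\langle g,h\rangle$. Hence $0=\langle g,h\rangle\ge\|h\|^2/\mu$, and the whole sequence $\{x_k\}$ converges weakly to $\bar x$.
\end{proof}

\begin{remark}
The number $1/\alpha_k$ of \cite{CTZ} equals $2-\theta_k$. The assumption $\underline\lambda\le\lambda_k\le1/\alpha_k-\tau$ made there gives $\lambda_k(2-\theta_k-\lambda_k)\ge\underline\lambda\tau$, so all four assertions of \cite[Theorem 3.1]{CTZ} follow. We have not used the extra bound $\gamma_k\le(2\beta-\epsilon)/\mu$ imposed there for (iv), nor the condition $\theta_k<1$. That under-relaxation permits $1\le\theta_k<2$ is known in other settings; see \cite[Remark 4]{Gl} and \cite{Gi,GM}.
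\end{remark}

\begin{remark}
The proof in \cite{CTZ} passes through the composition theorem, two results on quasi-Fej\'er sequences, a perturbation estimate comparing two forward-backward operators, the demiclosedness principle for a limiting operator, and a second descent estimate for (iv). Here \eqref{curve} replaces the composition theorem. The rescaling reduces (i) to the convergence of a decreasing real sequence, and \eqref{limit} does the work of the last three ingredients. This also avoids a delicate point. In part (iii) of the 2018 preprint of \cite{CTZ}, the pointwise convergence of $U_k^{-1}$ is applied to vectors that vary with $k$, which needs further justification in infinite dimension. We apply it only to the fixed vector $h$.
\end{remark}

\begin{remark}
Several devices above are borrowed. For $0<\theta<1$, inequality \eqref{curve} describes the region found in \cite[Theorem 1]{HRY}. The products $c_k$ are used in \cite{CV13} to prove that the metrics converge. Locating cluster points by way of $Bx_k\to Bz$ follows \cite[Theorem 4.1]{CV14}, where that limit comes from a descent estimate. The last paragraph of the proof is Opial's argument \cite{Op}, in the variable metric form of \cite{CV13}.
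\end{remark}

The term $\delta_k^2$ in \eqref{descent} has played no role so far. It allows $\lambda_k$ to approach $0$ and to reach $2-\theta_k$.

\begin{theorem}\label{second}
In the setting of Theorem \ref{main}\,\emph{(i)}, suppose that
\begin{equation}\label{cond}
\inf_k\gamma_k>0,\qquad\sup_k\theta_k<1,\qquad\sum_k\lambda_k=+\infty .
\end{equation}
Then conclusions \emph{(i)--(iv)} of Theorem \ref{main} hold.
\end{theorem}

\begin{proof}
We keep the normalization and notation of the previous proof. It suffices to show that $r_k\to0$. Since $\inf_k\theta_k>0$, summing \eqref{descent} gives $\sum_k\lambda_k\delta_k^2<+\infty$. Lemma \ref{key} with $\lambda=1$ gives
\[
(1-\theta_k)\|r_k\|_k^2\le d_k^2-(d_k-\delta_k)^2\le2d_k\delta_k\le2d_k^2 .
\]
Consequently $\{r_k\}$, $\{p_k\}$ and $\{w_k\}$ are bounded, and $\sum_k\lambda_k\|r_k\|^4<+\infty$. In particular, $\liminf_k\|r_k\|=0$.

Apply the monotonicity of $A$ to \eqref{incl} at two indices $k$ and $m$. As $p_k-p_m=x_k-x_m+r_m-r_k$, we obtain
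\[
\langle w_k,r_k\rangle\le\langle w_k,\,x_k-x_m+r_m\rangle-\langle w_m+Bx_k-Bx_m,\,p_k-p_m\rangle .
\]
The left-hand side is at least $\|r_k\|^2/(2\beta)$ by \eqref{equiv}. Also, $\|w_m\|\le\|r_m\|/(\alpha\inf_j\gamma_j)$ and $B$ is Lipschitz continuous. So there is a constant $C$ such that
\begin{equation}\label{compare}
\|r_k\|^2\le C\bigl(\|r_m\|+\|x_k-x_m\|\bigr)\qquad\text{for all } k,m .
\end{equation}
Fix $\varepsilon>0$, and for each $k$ let $m\ge k$ be the first index with $\|r_m\|<\varepsilon$. Then $\|r_j\|\ge\varepsilon$ for $k\le j<m$, and \eqref{update} yields
\[
\|x_k-x_m\|\le\sum_{j\ge k}\bigl(\varepsilon^{-3}\lambda_j\|r_j\|^4+\|e_j\|\bigr)\to0\qquad\text{as } k\to+\infty .
\]
By \eqref{compare}, $\limsup_k\|r_k\|^2\le C\varepsilon$. Since $\varepsilon$ is arbitrary, $r_k\to0$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 3.2]{CTZ} imply \eqref{cond}, because $\lambda_k(2-\theta_k-\lambda_k)\le2\lambda_k$ and $2\beta\theta_k\le\mu\gamma_k$. Theorem \ref{second} therefore contains that result. It dispenses with \eqref{bv} and covers the endpoint choice $\lambda_k=2-\theta_k$. The final passage from $\liminf$ to $\lim$ is a standard argument for gradient methods with diminishing steps; see, for example, \cite{BT}.
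\end{remark}

\begin{remark}
No condition in \eqref{cond} can simply be omitted. Take $H=\mathbb R$, $A=0$, $B=U_k=I$, $\beta=1$, $a_k=b_k=0$ and $x_0=1$. Then $\Omega=\{0\}$ and $x_{k+1}=(1-2\theta_k\lambda_k)x_k$. Each of the choices $(\theta_k,\lambda_k)=(2^{-k-2},1)$, $(1,1)$ and $(1/4,2^{-k})$ violates exactly one condition, and in each case $x_k\not\to0$.
\end{remark}

\section{Applications}

Theorems \ref{main} and \ref{second} apply to the problems treated in \cite{CTZ}, whenever these have a solution, through the usual choices of $A$ and $B$ (see \cite{BC}). Below, $C$ and $Q$ are nonempty closed convex sets, $N_C$ is the normal cone operator of $C$, and $P_Q$ is the projection onto $Q$.

\smallskip
\noindent\emph{Variational inequalities.} For $A=N_C$, problem \eqref{problem} asks for $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$.

\smallskip
\noindent\emph{Convex minimization.} Let $g$ be proper, lower semicontinuous and convex, and let $f$ be convex with a $1/\beta$-Lipschitz gradient. Take $A=\partial g$ and $B=\nabla f$, which is $\beta$-cocoercive by the Baillon--Haddad theorem. Then $\Omega$ is the set of minimizers of $f+g$. Constrained minimization is the case where $g$ is the indicator function of $C$.

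\smallskip
\noindent\emph{Split feasibility.} To find $x\in C$ with $Lx\in Q$, where $L\ne0$ is a bounded linear operator between Hilbert spaces, take $A=N_C$, $B=L^*(I-P_Q)L$ and $\beta=\|L\|^{-2}$.

\section{Conclusions}

After a rescaling that makes the metrics monotone, the main theorem of Cui, Tang and Zhu follows from the one-step inequality \eqref{step}, a passage to the limit in the monotonicity of $A$, and Opial's argument. The same inequality shows that, when the normalized step sizes stay in a compact subset of $(0,1)$, every nonsummable choice of $\lambda_k\in(0,2-\theta_k]$ gives weak convergence, however the step sizes oscillate.

\begin{thebibliography}{99}

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, Gradient convergence in gradient methods with errors, \emph{SIAM J. Optim.} 10 (2000), 627--642.

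\bibitem{CV13} P. L. Combettes and B. C. V\~u, Variable metric quasi-Fej\'er monotonicity, \emph{Nonlinear Anal.} 78 (2013), 17--31.

\bibitem{CV14} P. L. Combettes and B. C. V\~u, Variable metric forward-backward splitting with applications to monotone inclusions in duality, \emph{Optimization} 63 (2014), 1289--1318.

\bibitem{CY} P. L. Combettes and I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, \emph{J. Math. Anal. Appl.} 425 (2015), 55--70.

\bibitem{CTZ} F. Cui, Y. Tang and C. Zhu, Convergence analysis of a variable metric forward-backward splitting algorithm with applications, \emph{J. Inequal. Appl.} (2019), 2019:141. Theorem numbers refer to the 2018 preprint, arXiv:1809.06525.

\bibitem{Gi} P. Giselsson, Nonlinear forward-backward splitting with projection correction, arXiv:1908.07449.

\bibitem{GM} P. Giselsson and W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

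\bibitem{Gl} L. E. Glaudin, Variable metric algorithms driven by averaged operators, arXiv:1807.04027.

\bibitem{HRY} X. Huang, E. K. Ryu and W. Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593.

\bibitem{OY} N. Ogura and I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, \emph{Numer. Funct. Anal. Optim.} 23 (2002), 113--137.

\bibitem{Op} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\end{thebibliography}

\end{document}
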